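# SHORT PROOFS OF DUALITY AND SUBDIFFERENTIAL THEOREMS FOR INFINITE SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luc and Volle characterized zero duality gap and stability for the problem of minimizing an infinite sum of extended real-valued functions on a locally convex space, when the sum has a nonempty domain. We derive their theorem, together with the explicit form of the dual problem, from one elementary rule for interchanging an infimum and a sum. We also prove their subdifferential formula by a single application of the Hahn–Banach theorem. For this formula it suffices that the sum and its terms be convex, and be finite and continuous at the point considered. Neither transfinite recursion nor their well-ordering hypothesis is needed.

**Key words.** infinite sum of functions, zero duality gap, stability, interchange rule, subdifferential

**AMS subject classifications.** 90C46, 49N15, 46N10

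## 1. Introduction

Let $X$ be a separated locally convex space with dual $X^*$, let $I$ be a nonempty set, and let $f_i:X\to\overline{\mathbb R}$, $i\in I$. For $\bar x^*\in X^*$ and $f:=\sum_{i\in I}f_i$, consider the problem

$$
(P_{\bar x^*})\qquad \inf\ f(x)-\langle\bar x^*,x\rangle\quad\text{s.t. } x\in X .
$$

Its Fenchel dual is to maximize $-\sum_{i\in I}f_i^*(y_i^*)$ over the families $(y_i^*)_i$ whose weak\* sum is $\bar x^*$. Li and Ng [6] studied this pair for proper convex lower semicontinuous functions on a Banach space. Luc and Volle [7] obtained the dual from a perturbation function, with no convexity or semicontinuity. Their main duality theorem [7, Theorem 3.5] characterizes zero duality gap and stability, when $\operatorname{dom}f\ne\emptyset$, by comparing $\operatorname{epi}f^*$ with the sum of the sets $\operatorname{epi}f_i^*$.

A related question is whether $\partial f(x)$ is the weak\* sum of the sets $\partial f_i(x)$ when $f$ and the $f_i$ are convex, finite at $x$, and continuous there. For series, Zheng [14] and Vallée and Zălinescu [12, Theorem 9] proved this on the interior of the domain. The proof in [12] differentiates the series term by term and then applies the Moreau–Rockafellar theorem repeatedly. For arbitrary $I$, a formula with a weak\* closure appears in [15]. The closure is removed in [7, Theorem 5.3] by transfinite recursion, under a further hypothesis on a well-ordering of the finite subsets of $I$. Other notions of infinite sum and their calculus are treated in [2, 3, 4].

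We give short proofs of both theorems of [7], using none of the lemmas of that paper.

For the duality theorem, the work in [7] lies in computing the conjugate of the perturbation function. It requires a preliminary summability lemma, a nearly optimal family, tail estimates, and several case distinctions. We keep the change of variables of [7] and its idea of altering finitely many terms of a family. However, we alter a *fixed* family, at which every term has been normalized to zero. The relevant partial sums are then monotone, so no estimate is needed and summability comes out as a conclusion. The resulting Lemma 2.1 is a discrete form of Rockafellar's interchange rule on decomposable spaces [8], [9, Theorem 14.60]; see [1, 10] for recent extensions. Its proof here uses no measure theory.

For the subdifferential formula, we choose all the subgradients at once, by extending a linear functional from the constant families to those that are constant outside a finite set. We borrow this device from the classical proof of Strassen's disintegration theorem [11] (see also [5]). For sums it needs no countability or separability, and it makes the well-ordering hypothesis unnecessary.

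Section 2 fixes the conventions and proves the interchange rule. Section 3 contains the duality theorem and its convex form. Section 4 contains the subdifferential formula and an application to stability.

## 2. Preliminaries

The space $X^*$ carries the weak\* topology, and a bar over a set denotes closure. The topology of $X$ may be any locally convex topology with dual $X^*$, in particular the weak one. We write $\mathcal I$ for the set of nonempty finite subsets of $I$, directed by inclusion, and $\sum_i$ for $\sum_{i\in I}$.

**A. Sums of extended real numbers.** We follow the conventions of [7]. The sum $\sum_it_i$ is $+\infty$ if some term is $+\infty$. It is $-\infty$ if some term is $-\infty$ and none is $+\infty$. If all terms are real, it is $\lim_{J\in\mathcal I}\sum_{i\in J}t_i$, provided this limit exists in $\overline{\mathbb R}$. In these cases we say that the sum *exists*. In the remaining case we assign it the value $+\infty$.

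Thus, for real terms,

$$
\sum_it_i=\sum_it_i^+-\sum_it_i^-,\qquad\text{with }(+\infty)-(+\infty):=+\infty, \tag{2.1}
$$

and the sum exists unless both sums on the right are infinite. A family is *summable* if its sum is real, which amounts to $\sum_i|t_i|<+\infty$. The following rules come from (2.1) for real terms and from the conventions otherwise.

- (A1) If $s_i\le t_i$ for all $i$, then $\sum_is_i\le\sum_it_i$.
- (A2) $\sum_i(s_i+t_i)=\sum_is_i+\sum_it_i$ if one of the families is summable, or if both sums are less than $+\infty$.
- (A3) If $t_i\le0$ for all $i$, then $\sum_it_i=\inf_{J\in\mathcal I}\sum_{i\in J}t_i$.
- (A4) If $\sum_it_i<+\infty$, then $\sum_i(-t_i)$ exists and equals $-\sum_it_i$.

**LEMMA 2.1.** *Let $E$ be a set and $h_i:E\to\overline{\mathbb R}$, $i\in I$. Let $Z\subseteq E^I$ be stable under changing finitely many terms of a family. If $\sum_ih_i(a_i)<+\infty$ for some $(a_i)_i\in Z$, then*

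$$
\inf_{z\in Z}\sum_ih_i(z_i)=\sum_i\inf_Eh_i<+\infty .
$$

*Proof.* Call the left side $m$. By (A1), $\sum_i\inf h_i\le m<+\infty$, so we may assume that $m$ is real. Then $(h_i(a_i))_i$ is summable. By (A2) we may subtract $h_i(a_i)$ from $h_i$, and so assume that $h_i(a_i)=0$ for all $i$. In particular $\inf h_i\le0$.

Given $J\in\mathcal I$, keep $z_i=a_i$ for $i\notin J$ and minimize over each $z_i$, $i\in J$, separately. This gives $m\le\sum_{i\in J}\inf h_i$. Take the infimum over $J$ and use (A3). $\square$

**B. Families of vectors.** We write $x^*=\sum_i^{(*)}y_i^*$ if $\langle x^*,u\rangle=\sum_i\langle y_i^*,u\rangle$ for every $u\in X$. As in [7], set

$$
\widehat W:=\Big\{(y_i^*)_i\in (X^*)^I:\ \textstyle\sum_i^{(*)}y_i^*\text{ exists in }X^*\Big\},
$$

$$
W:=\Big\{(y_i)_i\in X^I:\ \textstyle\sum_i|\langle y_i^*,y_i\rangle|<+\infty\text{ for all }(y_i^*)_i\in\widehat W\Big\}.
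$$

These linear spaces are paired by $\sum_i\langle y_i^*,y_i\rangle$. Both contain all finitely supported families, so both are stable under changing finitely many terms. The space $W$ also contains the constant families.

Following [7, 14], nonempty sets $A_i\subseteq X^*$ are called *normally summable* to $A\subseteq X^*$ if:

- (B1) for every choice of $x_i^*\in A_i$, the sum $\sum_i^{(*)}x_i^*$ exists and belongs to $A$;
- (B2) every element of $A$ is such a sum;
- (B3) for every weak\* neighborhood $U$ of $0$ there is $J_0\in\mathcal I$ such that $\sum_{i\in I\setminus J}^{(*)}x_i^*\in U$ for all finite $J\supseteq J_0$ and all choices of $x_i^*\in A_i$.

**C. Facts from convex analysis.** We use three textbook facts (see [13]). The proof of the duality theorem needs none of them.

- (C1) If a convex function $g$ on a separated locally convex space has a continuous affine minorant, then $\operatorname{epi}g^{**}=\overline{\operatorname{epi}g}$. If $g$ is proper, convex, and lower semicontinuous, then $g^{**}=g$.
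- (C2) A convex function that is finite and continuous at a point is proper and has a subgradient there.
- (C3) (Hahn–Banach) Let $\Psi$ be a convex function on a real vector space $Z$ such that, for each $z\in Z$, $\Psi(tz)$ is finite for all small $|t|$. A linear functional defined on a subspace and majorized there by $\Psi$ extends to a linear functional $L\le\Psi$ on $Z$.

Statement (C3) is the usual Hahn–Banach theorem applied to $p(z):=\inf_{t>0}\Psi(tz)/t$. Indeed, $p\le\Psi$, and $p$ majorizes the given functional. Moreover, $p(0)=0$, $p<+\infty$, and $p$ is sublinear, hence real-valued.

## 3. Duality for infinite sums

The only assumption needed for the duality theorem is the following.

**Hypothesis (H).** There is $a\in X$ with $f(a)<+\infty$.

In [7] the sum defining $f$ is also required to exist at every point. We shall not use this.

The perturbation function of [7] is

$$
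F(x,y):=\sum_if_i(x+y_i),\qquad x\in X,\ y=(y_i)_i\in W,
$$

and the associated dual problem is

$$
(D_{\bar x^*})\qquad \sup\ -F^*(\bar x^*,y^*)\quad\text{s.t. } y^*=(y_i^*)_i\in\widehat W .
$$

Problem $(P_{\bar x^*})$ has *zero duality gap* if $\inf(P_{\bar x^*})=\sup(D_{\bar x^*})$. It is *stable* if, in addition, the supremum is attained. Infinite values are allowed. The next lemma identifies $(D_{\bar x^*})$ with the Fenchel dual of section 1.

**LEMMA 3.1.** *Under (H), for all $x^*\in X^*$ and $y^*\in\widehat W$, the sum $\sum_if_i^*(y_i^*)$ exists in $\mathbb R\cup\{+\infty\}$, and*

$$
F^*(x^*,y^*)=\begin{cases}\sum_if_i^*(y_i^*)&\text{if }x^*=\sum_i^{(*)}y_i^*,\\ +\infty&\text{otherwise.}\end{cases}
$$

*Proof.* Put $s^*:=\sum_i^{(*)}y_i^*$ and $h_i:=f_i-\langle y_i^*,\cdot\rangle$. For fixed $x$, the substitution $z_i=x+y_i$ is a bijection of $W$. Hence, by (A2),

$$
-F^*(x^*,y^*)=\inf_{x\in X}\Big(\langle s^*-x^*,x\rangle+\inf_{z\in W}\sum_ih_i(z_i)\Big).
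$$

Since $\sum_ih_i(a)=f(a)-\langle s^*,a\rangle<+\infty$, Lemma 2.1 shows that the inner infimum is $m:=\sum_i(-f_i^*(y_i^*))<+\infty$. The outer infimum is therefore $m$ if $x^*=s^*$ and $-\infty$ otherwise. By (A4), $\sum_if_i^*(y_i^*)$ exists and equals $-m$. $\square$

Let $\mathcal E:=\sum_i^{(*)}\operatorname{epi}f_i^*$. This is the set of pairs $\big(\sum_i^{(*)}y_i^*,\sum_it_i\big)$ with $(y_i^*)_i\in\widehat W$, $(t_i)_i$ summable, and $f_i^*(y_i^*)\le t_i$ for all $i$. We can now prove [7, Theorem 3.5].

**THEOREM 3.2.** *Assume (H) and let $\bar x^*\in X^*$.*

(i) *$(P_{\bar x^*})$ has zero duality gap if and only if*

$$
\operatorname{epi}f^*\cap(\{\bar x^*\}\times\mathbb R)=\overline{\mathcal E\cap(\{\bar x^*\}\times\mathbb R)}.
$$

(ii) *$(P_{\bar x^*})$ is stable if and only if*

$$
\operatorname{epi}f^*\cap(\{\bar x^*\}\times\mathbb R)=\mathcal E\cap(\{\bar x^*\}\times\mathbb R).
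$$

*Proof.* For $(x^*,t)\in X^*\times\mathbb R$ we have

$$
(x^*,t)\in\mathcal E\iff F^*(x^*,y^*)\le t\ \text{ for some }y^*\in\widehat W. \tag{3.1}
$$

The forward implication is Lemma 3.1 with (A1). For the converse, Lemma 3.1 shows that $x^*=\sum_i^{(*)}y_i^*$ and that $(f_i^*(y_i^*))_i$ is summable with sum at most $t$. Add the difference to one term.

For $\gamma\in\overline{\mathbb R}$ put $R(\gamma):=\{t\in\mathbb R:t\ge\gamma\}$, a closed set that determines $\gamma$. Let

$$
\alpha:=f^*(\bar x^*)=-\inf(P_{\bar x^*}),\qquad
\beta:=\inf_{y^*\in\widehat W}F^*(\bar x^*,y^*)=-\sup(D_{\bar x^*}).
$$

The section of $\operatorname{epi}f^*$ over $\bar x^*$ is $R(\alpha)$. By (3.1), the section of $\mathcal E$ is

$$
S:=\bigcup_{y^*\in\widehat W}R\big(F^*(\bar x^*,y^*)\big),
$$

whose closure is $R(\beta)$. So the equality in (i) says that $\alpha=\beta$.

If $(P_{\bar x^*})$ is stable, then $S=R(\beta)=R(\alpha)$. Conversely, if $S=R(\alpha)$, then $\beta=\alpha$ by (i), and $\alpha>-\infty$ by (H). The infimum $\beta$ is attained: if it is real, because $\beta\in S$, and if it is $+\infty$, by every $y^*$. $\square$

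Applied in $X^*$, the same interchange rule gives the closedness conditions of [7, Corollary 3.7].

**COROLLARY 3.3.** *Assume (H), let $\operatorname{dom}F^*\neq\emptyset$, and let each $f_i$ be proper, convex, and lower semicontinuous. Then $\operatorname{epi}f^*=\overline{\mathcal E}$. Hence $\overline{\mathcal E}$ may replace $\operatorname{epi}f^*$ in Theorem 3.2, and $(P_{x^*})$ is stable for all $x^*\in X^*$ if and only if $\mathcal E$ is weakly\* closed.*

*Proof.* The function $v(x^*):=\inf_{y^*}F^*(x^*,y^*)$ is convex, and $\overline{\operatorname{epi}v}=\overline{\mathcal E}$ by (3.1). Since $\operatorname{dom}F^*\ne\emptyset$, Lemma 2.1 applies with $Z=\widehat W$. Together with Lemma 3.1 it gives, for $x\in X$,

$$
-v^*(x)=\inf_{y^*\in\widehat W}\sum_i\big(f_i^*(y_i^*)-\langle y_i^*,x\rangle\big)=\sum_i\big(-f_i^{**}(x)\big)<+\infty .
$$

Thus $v^*=f$ by (A4) and (C1). By (H), $v$ has a continuous affine minorant, so $\operatorname{epi}f^*=\operatorname{epi}v^{**}=\overline{\mathcal E}$. $\square$

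## 4. Subdifferential of an infinite sum

Let $Z$ be the linear space of families in $X^I$ that are constant outside a finite set. For $u\in X$ and a finite or cofinite set $K\subseteq I$, let $u_K\in Z$ be equal to $u$ on $K$ and to $0$ elsewhere. Define

$$
\Phi(z):=\sum_if_i(z_i),\qquad z\in Z.
$$

When the $f_i$ are proper and convex, $\Phi$ is convex by (A1) and (A2).

**THEOREM 4.1.** *Assume that $f$ and all the $f_i$ are convex, and are finite and continuous at $x$. Then the sets $\partial f_i(x)$ are normally summable to $\partial f(x)$. In particular,*

$$
\partial f(x)=\sum\nolimits_{i\in I}^{(*)}\partial f_i(x).
$$

*Proof.* The sets $\partial f_i(x)$ are nonempty by (C2). Replacing $f_i$ by $f_i(x+\cdot)-f_i(x)$, we may assume that $x=0$ and $f_i(0)=0$ for all $i$. A linear functional bounded above near $0$ is continuous. So $\partial f(0)$ and $\partial f_i(0)$ consist of all linear functionals majorized by $f$ and $f_i$, respectively. Fix a symmetric neighborhood $V$ of $0$ on which $f$ is finite. For $u\in V$, the family $(f_i(u))_i$ is summable.

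Any choice of $x_i^*\in\partial f_i(0)$ satisfies

$$
|\langle x_i^*,u\rangle|\le|f_i(u)|+|f_i(-u)|,\qquad u\in V.
$$

The right side is summable and does not depend on the choice. Since $V$ is absorbing, $u\mapsto\sum_i\langle x_i^*,u\rangle$ is a linear functional on $X$, and it is majorized by $f$. This proves (B1). The same bound shows that the tails of this sum tend to $0$ at each $u$, uniformly in the choice, which proves (B3).

To prove (B2), let $x^*\in\partial f(0)$. Each $z\in Z$ takes finitely many values, so for small $|t|$ all values of $tz$ lie in $V$ and $\Phi(tz)$ is finite. Also $\langle x^*,u\rangle\le f(u)=\Phi(u_I)$ for all $u\in X$. By (C3) there is a linear functional $L\le\Phi$ on $Z$ with $L(u_I)=\langle x^*,u\rangle$. Define

$$
\langle x_i^*,u\rangle:=L(u_{\{i\}}).
$$

Then $\langle x_i^*,u\rangle\le\Phi(u_{\{i\}})=f_i(u)$, so $x_i^*\in\partial f_i(0)$. For $J\in\mathcal I$,

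$$
\langle x^*,u\rangle-\sum_{i\in J}\langle x_i^*,u\rangle=L(u_{I\setminus J})\le\sum_{i\in I\setminus J}f_i(u). \tag{4.1}
$$

For $u\in V$ the right side tends to $0$ along $\mathcal I$. Applying this to $u$ and $-u$ shows that the left side tends to $0$ on $V$, and hence on $X$. Thus $x^*=\sum_i^{(*)}x_i^*$. $\square$

Theorem 4.1 is [7, Theorem 5.3] without the well-ordering hypothesis (H″) of that paper. Convexity and continuity of $f$ and the $f_i$ are assumed there as well, through Lemmas 5.1 and 5.2, on which its proof rests.

The same extension argument gives stability when all the functions are real-valued. This is obtained in [7, Corollaries 5.4 and 5.5] under (H″) and the additional condition $\operatorname{dom}f^*=\partial f(X)$.

**COROLLARY 4.2.** *Let each $f_i:X\to\mathbb R$ be convex and continuous, and let $(f_i(x))_i$ be summable for every $x\in X$. Then $(P_{x^*})$ is stable for every $x^*\in X^*$, and $\operatorname{epi}f^*=\mathcal E$.*

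*Proof.* Subtracting constants, assume that $f_i(0)=0$ for all $i$. Put $r:=f^*(x^*)\ge0$. Taking $y=0$ in the definition of $F^*$ gives $F^*(x^*,\cdot)\ge r$. It therefore suffices to find $y^*\in\widehat W$ with $F^*(x^*,y^*)\le r$, and we may assume that $r<+\infty$.

Now $\Phi$ is real-valued and $\langle x^*,u\rangle\le\Phi(u_I)+r$. By (C3) there is a linear $L\le\Phi+r$ with $L(u_I)=\langle x^*,u\rangle$. Define $x_i^*$ as above. It is continuous because $x_i^*\le f_i+r$.

Inequality (4.1) holds with $r$ added on the right, so the upper limit of its left side is at most $r$ for every $u\in X$. Replacing $u$ by $\pm\lambda u$ and letting $\lambda\to+\infty$ gives $x^*=\sum_i^{(*)}x_i^*$.

Finally, for finitely supported $z$,

$$
\sum_i\big(f_i(z_i)-\langle x_i^*,z_i\rangle\big)=\Phi(z)-L(z)\ge-r.
$$

Lemma 2.1, applied to these families, and (A4) give $\sum_if_i^*(x_i^*)\le r$. By Lemma 3.1, $y^*=(x_i^*)_i$ is as required. The equality $\operatorname{epi}f^*=\mathcal E$ follows from Theorem 3.2(ii). $\square$
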